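# Reasoning about Indirect Effects: Tight Bounds on Intermediate States in Acyclic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Vo and Foo treat the ramification problem by giving every intermediate state in a chain of indirect effects its own time point and its own assumptions. We determine how many such states are needed in propositional domains whose dependencies are acyclic and in which rules with opposite effects never apply together. For all sizes of the strata, we give the exact worst-case number of changes on a shortest chain between two states. With $m$ fluents a chain can have $2^m-1$ changes, but the worst case for a shortest chain is $2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}-2$. If every fluent is a gate or can change in one direction only, as in Thielscher's circuit, the worst case is $\Theta(\lambda^m)$, where $\lambda=2^{1-\log_3 2}\approx1.2915$. The same two orders of growth hold for the number of time points needed to reach an outcome of a single action, and domains of bounded in-degree approach both bases. The formula also gives the largest flipping distance in acyclic binary CP-nets.

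## 1. Motivation and Introduction

An action may set off a chain of indirect effects, and the result may depend on the order in which they occur. Vo and Foo (2005) argue that a reasoner should therefore represent the states along the chain. In their framework each such state occupies a time point, which carries a frame assumption and a qualification assumption for every fluent literal. Their Theorem 7 reads the outcome of the action at the first stable time point.

That theorem puts no bound on how late this point can be. The bound matters, since the authors name the number of assumptions as the obstacle to large applications. A reasoner interested in outcomes does not need every chain, only one chain for each outcome. We ask how far the time line can be cut before an outcome is lost.

### 1.1 The Length of a Chain

**Example 1** In Thielscher's (1997) circuit, *relay* is on when switches $sw_1$ and $sw_3$ are closed, and *light* is on when $sw_1$ and $sw_2$ are closed. The relay opens $sw_2$, and the light sets a detector which is never reset. Closing $sw_1$ has two outcomes, depending on whether the detector catches the brief flash. No fluent depends on itself, even indirectly, so every chain is finite. □

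Such systems have been studied under several names. We review the closest results.

1. An acyclic Boolean network converges to a unique fixed point (Robert, 1986). This does not tell us how long it takes to reach a prescribed transient state, and transient states are what a detector records.

2. In planning with acyclic causal graphs, Jonsson and Bäckström (1998) give instances with $m$ binary variables whose shortest plans have $2^m-1$ steps. There the same condition allows a variable to move in either direction, so the system need not come to rest. Brafman and Domshlak (2003) bound the changes a variable needs by one plus the changes needed by its successors. Our Lemma 2 refines their argument.

3. In an acyclic CP-net, an improving flip behaves like an indirect effect. Boutilier, Brafman, Domshlak, Hoos, and Poole (2004) give binary nets whose shortest flipping sequences have quadratic length. They obtain exponential length with multi-valued variables and partially specified preferences. We borrow the plan of that example, in which early variables produce changes and later ones consume them. Allen, Goldsmith, Justice, Mattei, and Raines (2017) study flipping lengths experimentally. Goldsmith, Lang, Truszczyński, and Wilson (2008) prove that dominance is PSPACE-complete when cycles are allowed.

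To our knowledge, neither the worst-case length of a shortest chain nor its exponential rate of growth has been determined for binary acyclic systems without conflicting rules.

### 1.2 Towards a Solution

Two quantities limit the changes of a fluent on a shortest chain. One is the number of changes that earlier fluents can *supply*. The other is the number that later fluents can *demand*. Supply can double with each fluent, and so can demand. A gate, however, can only multiply demand by $3/2$, up to rounding.

We prove that these are the only constraints: every fluent can be forced to meet the smaller of its two bounds simultaneously. The first values are as follows. Here a *circuit* is a domain built from the kinds of fluent in Example 1.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| longest chain | 1 | 3 | 7 | 15 | 31 | 63 | 127 | 255 | 511 | 1023 |
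| worst shortest chain | 1 | 2 | 4 | 6 | 10 | 14 | 22 | 30 | 46 | 62 |
| the same, in circuits | 1 | 2 | 4 | 6 | 9 | 13 | 18 | 26 | 34 | 46 |

Section 2 fixes the definitions. Section 3 proves the upper bounds, and Section 4 shows that they are exact. Section 5 turns to the outcomes of one action, to bounded in-degree, and to the assumptions that must be given up. Section 6 discusses the limits of the results. The longer proofs are in the Appendix.

## 2. Domain Descriptions

### 2.1 Syntax

A *domain* has $m$ propositional fluents and finitely many *rules* $\Psi\Rightarrow l$, where $\Psi$ is a set of fluent literals and $l$ is a fluent literal. In Vo and Foo's notation such a rule, and the frame rule for $l$, are

$$\frac{[\tau]\Psi,\ [\tau]AQ_l}{[\tau^+]l\wedge\neg[\tau]FA_{\neg l}}\qquad\text{and}\qquad\frac{[\tau]l,\ [\tau]FA_l}{[\tau^+]l}.$$

A *state* assigns a value 0 or 1 to every fluent. It *supports* $l$ if it satisfies the premise of some rule for $l$.

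**Definition 2.1** A domain is *layered* iff

1. its fluents are partitioned into non-empty *strata* $F_1,\dots,F_d$, and the premises of the rules for a fluent in $F_j$ mention only fluents in earlier strata; and
2. no state supports both a literal and its complement.

Condition 2 is what Vo and Foo's well-definedness (their Definition 4.1) requires of ramification rules.

**Definition 2.2** A fluent $x$ is a *gate* iff every state supports $x$ or $\neg x$. It is *one-way* iff at most one of $x,\neg x$ is the head of a rule. It is *simple* iff it is a gate or one-way. A *circuit* is a layered domain whose fluents are all simple.

We write $x:=\varphi$ for the gate that supports $x$ when $\varphi$ holds and $\neg x$ otherwise. The *in-degree* of a domain is the largest number of fluents mentioned in the premises of the rules for one fluent.

**Example 1** (*continued*) Both *relay* and *light* are gates, and the switches and the detector are one-way. The order $sw_1, sw_3, relay, sw_2, light, detect$ shows that the domain is a circuit. □

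### 2.2 Semantics

**Definition 2.3** A fluent is *excited* in a state iff the state supports the opposite of its present value. A state is *stable* iff no fluent is excited. A *step* changes the values of a non-empty set of excited fluents, and each such change is a *flip*. A *run* is a sequence of steps. It is *serial* iff every step has one flip.

If some run leads from $S$ to $T$, the *distance* from $S$ to $T$ is the least number of flips in such a run. An *outcome* of an action is a stable state reachable from a state produced by its direct effects.

REMARK: Steps and outcomes are Vo and Foo's *Causes* and *Trans* (their Definitions 6.7 and 6.8), with idle steps omitted and stability as in their Definition 6.1. Layered domains are stratified in the sense of their Definition 6.4, provided each literal of a forbidden cycle is required to be a premise of the next rule. Without that proviso even Example 1 would be excluded. Nothing below relies on their Theorem 7.

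**Observation 1** *In a layered domain, every run can be refined to a serial run with the same flips.*

*Proof.* Perform the flips of each step from the last stratum to the first. Whether a fluent is excited depends only on its own value and on earlier strata. □

## 3. Shortening a Chain of Indirect Effects

**Definition 3.1** A *profile* is a sequence of pairs $(a_j,b_j)$ of natural numbers, $1\le j\le d$, with $m_j=a_j+b_j\ge1$. A layered domain *has* this profile iff each $F_j$ has $m_j$ fluents, of which at least $a_j$ are simple. The *supply* $s_j$ and the *demand* $g_j$ are defined by

$$s_1=1,\qquad s_{j+1}=(1+m_j)\,s_j,$$

$$g_d=1,\qquad g_{j-1}=g_j+a_j\lceil g_j/2\rceil+b_j\,g_j .$$

Thus $s_j$ increases with $j$ and $g_j$ decreases. Also $s_j=1+\sum_{i<j}m_is_i$. For the rest of this section, fix a layered domain with the given profile.

**Lemma 1** *In every run, a fluent of $F_j$ flips at most one more time than all the fluents of earlier strata together. Hence it flips at most $s_j$ times, and no run returns to a state it has left.*

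*Proof.* Take the run to be serial. Consecutive flips of a fluent go in opposite directions. By Definition 2.1, some fluent of an earlier stratum must flip between them. The bound $s_j$ follows by induction on $j$. A run that returned to a state could be repeated without limit. □

Let $D_j$ be the domain restricted to its first $j$ strata.

**Lemma 2** *Suppose a serial run of $D_j$ passes through $S_0,\dots,S_{g_j}$ in this order, repetitions being allowed. Then some serial run from $S_0$ to $S_{g_j}$ passes through these states in order and flips each fluent of $F_i$ at most $g_i$ times, for every $i\le j$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial. Let $P_r$ be the restriction of $S_r$ to $D_{j-1}$.

Consider a pair $(x,r)$ such that $x\in F_j$ has different values in $S_{r-1}$ and $S_r$. Between these two visits, the run passes through a state of $D_{j-1}$ that supports the new value of $x$. Call such a state a *witness* for the pair. If $P_{r-1}$ or $P_r$ is a witness, choose it. Otherwise choose any witness between the two visits and call the pair *costly*.

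Each fluent has at most $g_j$ costly pairs. A one-way fluent has at most one. If $x$ is a gate, then $(x,r)$ and $(x,r+1)$ cannot both be costly: they require opposite values, and $P_r$ supports one of them. So a simple fluent has at most $\lceil g_j/2\rceil$ costly pairs.

List the states $P_r$ and the witnesses of the costly pairs in the order in which the run meets them. The list has at most $g_{j-1}+1$ entries, and we pad it to that length by repetition. The induction hypothesis gives a run of $D_{j-1}$ through the list with the required bounds.

For each pair $(x,r)$, insert a flip of $x$ at its witness. At $P_r$, the flips for index $r$ go before those for index $r+1$. No premise in $D_j$ mentions a fluent of $F_j$, so the result is a run. It passes through $S_0,\dots,S_{g_j}$ and flips each fluent of $F_j$ at most $g_j$ times. □

## 4. Chains That Cannot Be Shortened

The lower bounds use a clock that can skip ahead but cannot go back.

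**Definition 4.1** The *clock* with strata of sizes $m_1,\dots,m_k$ is the domain in which each fluent of $F_j$ is the gate $1\oplus\pi_j$. Here $\pi_j$ is the parity of all the fluents in earlier strata.

**Lemma 3** *The clock has a serial run that starts in the all-zero state and has $s_{k+1}$ states. Call these states* ticks *and number them from 0. There are $s_k+1$* marked *ticks, including the first and the last, and the following hold.*

1. *Every run visits ticks in non-decreasing order.*
2. *Every run that visits all the marked ticks flips each fluent of $F_k$ at least $s_k$ times, and has at least $s_{k+1}-1$ flips in all.*

*If all strata are singletons, then every state is a tick, the marked ticks are 0 and the odd ticks, and the last fluent is true exactly at the ticks congruent to 1 or 2 modulo 4.*

*Proof.* Inductively take the run for the first $k-1$ strata, which has $s_k$ states. Along it $\pi_k$ alternates, starting from 0. At each of its states we can therefore insert a *sweep* that flips all of $F_k$, one fluent at a time. The new run has $(1+m_k)s_k=s_{k+1}$ states. Mark its first state and the end of every sweep.

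Claim 1 holds because no run returns to a state. At successive marked ticks the fluents of $F_k$ are alternately all 0 and all 1, so a run through these ticks flips each of them at least $s_k$ times. By Lemma 1 the earlier strata then have at least $s_k-1$ flips. The total is at least $m_ks_k+s_k-1=s_{k+1}-1$.

For singleton strata $s_{k+1}=2^k$, and the last fluent flips exactly on arrival at each odd tick. The run is the reflected Gray code. □

**Example 2** Let $x_1,x_2,x_3$ be a clock with singleton strata. Its ticks $0,\dots,7$ are $000,001,011,010,110,111,101,100$. Add the gates

- $x_4:=$ the clock is at tick 1 or tick 5;
- $x_5:=$ the clock is at tick 2 and $x_4=1$;
- $x_6:=$ the clock is at tick 3, $x_4=0$ and $x_5=1$.

Consider a run from $000000$ to $100101$. Raising $x_6$ requires tick 3 with $x_4=0$ and $x_5=1$. Raising $x_5$ requires tick 2 with $x_4=1$, which in turn requires tick 1. After tick 3, $x_4$ must rise again, which requires tick 5.

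All the marked ticks are thus visited, and the clock flips seven times. The fluents $x_4,x_5,x_6$ flip at least three times, twice and once. These 13 flips also suffice. □

**Theorem 1** *For every profile, the largest distance between two states of a layered domain with that profile is exactly*

$$\sum_{j=1}^{d} m_j\min(s_j,g_j).$$

*It is attained by a domain in which $a_j$ fluents of each stratum $F_j$ are gates.*

Let $G_0=1$ and $G_{i+1}=\lceil 3G_i/2\rceil$. This sequence, $1,2,3,5,8,12,18,27,\dots$, also occurs in the Josephus problem (Odlyzko & Wilf, 1991).

**Corollary 1** *Consider layered domains with $m$ fluents.*

1. *The largest distance is $2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}-2$.*
2. *In circuits, and also in domains consisting only of gates, the largest distance is*
$$\sum_{i=1}^m\min(2^{i-1},G_{m-i})=\Theta(\lambda^m),\qquad\lambda=2^{1-\log_32}.$$
3. *With a fixed number $d$ of strata, the largest distance is $\Theta(m^{\lceil d/2\rceil})$, both in general and in circuits.*

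By comparison, Lemmas 1 and 3 show that the longest runs have $2^m-1$ flips, or $\Theta(m^d)$ flips when there are $d$ strata.

REMARK: A domain consisting only of gates is an acyclic Boolean network. It is also an acyclic binary CP-net with complete tables, whose improving flips are our flips. Part 2 therefore gives the largest asynchronous distance in the former and the largest flipping distance in the latter. Part 1 does the same for acyclic binary CP-nets whose tables are consistent but may be incomplete.

## 5. The Outcomes of a Single Action

Theorem 1 leaves three doubts about its relevance to reasoning about action. Its initial and final states need not be stable. It counts flips, whereas many flips may share a time point. And its extremal domains have large in-degree. The next theorem shows that none of these features is responsible for the rates of growth.

**Definition 5.1** A *detection scenario* is a layered domain with two distinguished one-way fluents, *switch* and *detect*, such that

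1. the all-zero state is stable; and
2. the action whose only direct effect is *switch*, performed in that state, has an outcome in which *detect* holds.

Its *horizon* is the least number of steps in a run from the direct effect to such an outcome.

**Theorem 2** *Let $\beta=\sqrt2$ for the class of layered domains and $\beta=\lambda$ for the class of circuits. The following hold in each class.*

1. *With $m$ fluents, every outcome of every action is reached in $O(\beta^m)$ steps.*
2. *There are detection scenarios with $m$ fluents and horizon $\Omega(\beta^m)$.*
3. *There is a constant $C$ such that, for all $\delta\ge C$ and $m\ge\delta^2$, some detection scenario with $m$ fluents and in-degree at most $\delta$ has horizon at least $\beta^{(1-C/\delta)m}$.*

A domain of in-degree $\delta$ can be written with at most $m2^\delta$ rules. Taking $\delta=\lfloor\log_2m\rfloor$ gives scenarios of polynomial size with horizon $\beta^{m-o(m)}$.

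The horizon also determines how many assumptions are at stake. By a *model* we mean an interpretation that satisfies the ramification and frame rules of Section 2.1.

**Corollary 2** *Take a detection scenario with $m$ fluents and horizon $h$. Suppose the history of a model follows a run from the direct effect to an outcome in which* detect *holds, with one time point per step. Then the model falsifies at least $h$ frame assumptions and at least $\lfloor h/(m+1)\rfloor$ qualification assumptions.*

*Proof.* A step that flips a fluent falsifies the frame assumption for its old value at that time point. A step that leaves an excited fluent unchanged falsifies the qualification assumption for the supported value.

Call a step *full* if it flips all excited fluents. By induction on $j$, after $j$ consecutive full steps no fluent in the first $j$ strata is excited. So $m$ consecutive full steps end in a stable state. Among any $m+1$ consecutive steps, one is therefore not full. □

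## 6. Discussion and Future Work

For layered domains, the results settle how far Vo and Foo's time line can be shortened while keeping all outcomes. It can be cut from about $2^m$ points to $O(2^{m/2})$, and for circuits to $O(\lambda^m)$. In the worst case neither bound can be improved by more than a constant factor.

The run in which no indirect effect is disqualified ends within $m$ steps. Yet explaining a single observation by such a run with delays can require exponentially many disqualifications. This happens even in a circuit of bounded in-degree in which one switch was closed.

Both conditions of Definition 2.1 are needed for the savings. Without the second, the planning instances of Jonsson and Bäckström (1998) have distance $2^m-1$. Without the first, take a Hamiltonian path in the cube and give each of its edges a rule that applies only along that edge. The endpoints of the path are again at distance $2^m-1$.

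Two quantitative questions remain. The exact formula counts flips, and we have determined the number of steps to an outcome only up to a constant factor. We also do not know the exact rate of growth for a fixed in-degree. In particular, we do not know whether circuits of in-degree two, such as Thielscher's, can have exponential horizon.

## Appendix A

**Theorem 1** *The largest distance in a layered domain with a given profile is $\sum_j m_j\min(s_j,g_j)$. It is attained with $a_j$ gates in each stratum.*

*Proof:*

($\le$) Let $T$ be reachable from $S$. By Observation 1 there is a serial run from $S$ to $T$. Apply Lemma 2 with $j=d$, $S_0=S$ and $S_1=T$. The resulting run flips each fluent of $F_j$ at most $g_j$ times. By Lemma 1 it also flips it at most $s_j$ times.

($\ge$) If $d=1$, let every fluent be the gate $x:=1$. The all-one state is at distance $m_1$ from the all-zero state.

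Suppose $d\ge2$, and let $k$ be the last index with $s_k\le g_k$. Since $s_1=1$ and $g_d=1<s_d$, we have $1\le k<d$. The required distance is

$$s_{k+1}-1+\sum_{j>k}m_jg_j. \tag{1}$$

Let the first $k$ strata form the clock. In each later stratum $F_j$, designate $a_j$ fluents as gates and call the other $b_j$ fluents *latches*.

(i) *Choosing the ticks.* We construct finite linear orders $M_d\subseteq M_{d-1}\subseteq\dots\subseteq M_k$. They all have the same least element $\bot$ and the same greatest element $\top$. Start with $M_d=\{\bot,\top\}$.

Suppose $j>k$ and $M_j$ has $g_j+1$ elements. Label them alternately $0,1,0,\dots$, starting at $\bot$, and write $p_j(t)$ for the label of $t$. A *gap* is a pair $t<t'$ of neighbours in $M_j$, and its *value* is $p_j(t')$.

A *task* consists of a fluent $x\in F_j$ and a gap, where either $x$ is a latch or the gap has value 1. The number of tasks is

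$$a_j\lceil g_j/2\rceil+b_jg_j=g_{j-1}-g_j.$$

Each task receives a *key* $u$ with $t<u\le t'$, as follows.

- If $j>k+1$, every task receives a new element of its own, placed strictly inside its gap. Adding these elements gives $M_{j-1}$, which has $g_{j-1}+1$ elements.
- If $j=k+1$, exactly $\min(g_k,s_{k+1}-1)-g_{k+1}$ tasks receive new elements in this way. This number is non-negative because $g_{k+1}<s_{k+1}$. Every other task takes the right end $t'$ of its gap as its key.

Thus $|M_k|=\min(g_k,s_{k+1}-1)+1$. Since $g_k\ge s_k$ and $s_{k+1}\ge2s_k$, this lies between $s_k+1$ and $s_{k+1}$. We can therefore identify $M_k$, preserving order, with a set of ticks that contains all the marked ticks. Then $\bot$ and $\top$ are the first and last ticks. Every other element of $M_k$ is the key of some task.

(ii) *The rules.* For $j\ge k$ and $t\in M_j$, let $W_j(t)$ be the following state of the first $j$ strata. The clock is at tick $t$, and for $k<i\le j$ all fluents of $F_i$ have the value $p_i(t)$. This is well defined because $M_j\subseteq M_i$.

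For a task with fluent $x\in F_j$, gap $t<t'$ and key $u$, introduce the *task rule*

$$W_{j-1}(u)\ \Rightarrow\ (x=p_j(t')).$$

If $x$ is designated as a gate, add rules supporting $\neg x$ in all the states in which no task rule for $x$ applies.

The keys of one fluent lie in disjoint intervals $(t,t']$, so they are distinct ticks. Hence no state supports both $x$ and $\neg x$. The domain is layered and has the required gates. Let $S=W_d(\bot)$, which is the all-zero state, and let $T=W_d(\top)$.

(iii) *$T$ is reachable from $S$.* We show by induction on $j\ge k$ that a serial run of $D_j$ passes through all the states $W_j(t)$, $t\in M_j$, in order. For $j=k$, take the run of Lemma 3.

For $j>k$, take the run for $j-1$ and insert one flip for each $x\in F_j$ and each gap $t<t'$ of $M_j$.

- If they form a task with key $u$, flip $x$ at the visit to $W_{j-1}(u)$.
- Otherwise $x$ is a gate and the gap has value 0. Then $t'$ is not a key of $x$, so $W_{j-1}(t')$ supports $\neg x$. Flip $x$ there.

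Once the flips at tick $t'$ are done, the state is $W_j(t')$. The flips for the next gap come at later ticks.

(iv) *Every run from $S$ to $T$ is long.* We prove a slightly stronger claim, which will be used again. Consider any sequence of states from $S$ to $T$, with one change at a time, such that

(A) ticks are visited in non-decreasing order; and

(B) outside the clock, every change of a latch and every rise of a gate is made by a task rule.

Every serial run has these properties. We claim that the sequence uses every task rule, and that it passes through $W_j(t)$ for all $j\ge k$ and $t\in M_j$.

We argue by downward induction on $j$. The visits for $j=d$ are the endpoints. Suppose the visits for some $j>k$ are given. By (A) they occur in the order of $M_j$.

Take a task with fluent $x\in F_j$, gap $t<t'$ and key $u$. Between the visits to $W_j(t)$ and $W_j(t')$, the fluent $x$ changes to $p_j(t')$. By (B) it does so by one of its task rules, whose gap has that value. By (A) the key of this rule lies in $[t,t']$.

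Apart from $u$, the only possible key of $x$ in $[t,t']$ is $t$ itself. That key would belong to the preceding gap, which has the opposite value. So the rule with key $u$ is used, and $W_{j-1}(u)$ is visited.

Every element of $M_{j-1}$ is such a key or belongs to $M_j$. In the latter case the required visit is obtained by restriction. This proves the claim.

It follows that each fluent of $F_j$, for $j>k$, flips at least $g_j$ times. All the marked ticks are visited, so by Lemma 3 the clock flips at least $s_{k+1}-1$ times. The total is at least (1). □

**Corollary 1** *The largest distances are as stated in Section 4.*

*Proof:* Every layered domain can be given singleton strata, and then $s_i=2^{i-1}$.

(1) Take $a_i=0$ and $b_i=1$. Then $g_i=2^{m-i}$, and the sum in Theorem 1 is $(2^{\lceil m/2\rceil}-1)+(2^{\lfloor m/2\rfloor}-1)$.

(2) Take $a_i=1$ and $b_i=0$. Then $g_i=G_{m-i}$. Induction gives $(3/2)^i\le G_i\le2(3/2)^i-1$. The terms of the sum first increase and then decrease geometrically, so the sum has the order of its largest term. That term occurs where $2^i$ and $(3/2)^{m-i}$ are within a constant factor of each other. This means $i=(1-\log_32)m+O(1)$, and the term is $\Theta(\lambda^m)$.

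(3) We have $s_j\le(m+1)^{j-1}$ and $g_j\le(m+1)^{d-j}$. Since $1+\min(j-1,d-j)\le\lceil d/2\rceil$, the upper bound follows. For the lower bound, take strata of nearly equal size consisting of gates. As $g_{j-1}\ge(1+m_j/2)g_j$, the term with $j=\lceil d/2\rceil$ is $\Omega(m^{\lceil d/2\rceil})$. □

**Theorem 2** *Outcomes are reached in $O(\beta^m)$ steps. There are detection scenarios with horizon $\Omega(\beta^m)$. For $\delta\ge C$ and $m\ge\delta^2$, there are detection scenarios with in-degree at most $\delta$ and horizon at least $\beta^{(1-C/\delta)m}$.*

*Proof:* Part 1 follows from Corollary 1, since every step contains a flip. For Parts 2 and 3 we nest copies of one extremal domain.

Let the *core* be the domain constructed for Theorem 1 with $n$ singleton strata. We use $a_j=1$ throughout for circuits, and $b_j=1$ throughout for layered domains in general. Its clock has $k$ fluents, and we call its other fluents *consumers*.

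The computation in Corollary 1 gives $2^k=\Theta(\beta^n)$. Take $n$ large enough that $k\ge3$, and put $K=2^{k-2}-1$.

(i) *The construction.* Take $L$ copies of the core, called *levels* $1,\dots,L$. Add a fluent *switch* with no rules, and a fluent *detect*. Level $\ell$ has an *enabling fluent* $e_\ell$. We let $e_1$ be *switch*, and $e_{\ell+1}$ the last clock fluent of level $\ell$. Define two conjunctions of literals:

- $Low_\ell$ says that $e_\ell$ and all the fluents of level $\ell$ are false;
- $High_\ell$ says that $e_\ell$ is true and level $\ell$ is in the target state $T$.

Modify the rules of level $\ell$ as follows.

1. Add $e_\ell$ to every premise. Add the rule $\neg e_\ell\Rightarrow\neg x$ for every fluent $x$ of the level.
2. If $\ell<L$, extend the premise of each task rule with an odd key $u$. Add $High_{\ell+1}$ if $u\equiv1\pmod4$, and $Low_{\ell+1}$ if $u\equiv3\pmod4$.
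3. For a consumer $x$ designated as a gate, let $\neg x$ be supported exactly when none of its modified task rules applies.

Finally add the rule $High_1\Rightarrow detect$.

Order the fluents with *switch* first, then the clocks of levels $1,\dots,L$, then the consumers of levels $L,\dots,1$, and *detect* last. In this order the domain is layered. It is a circuit if the core consists of gates, and its all-zero state is stable.

There are $nL+2$ fluents. A fluent of level $\ell$ reads only $e_\ell$, at most $n-1$ fluents of its own level, and the $n$ fluents of the next level. The fluent *detect* reads $n+1$ fluents. So the in-degree is at most $2n$.

(ii) *The detector can be set.* If $e_\ell$ is false, we can *reset* levels $\ell,\dots,L$ to zero, one after another, by the rules added in item 1.

We show by downward induction on $\ell$ that, if $e_\ell$ is true and levels $\ell,\dots,L$ are zero, then $High_\ell$ can be reached by flips in these levels alone. At level $\ell$, follow the run from part (iii) of the proof of Theorem 1. For $\ell=L$ nothing more is needed. For $\ell<L$, insert the following on arrival at each odd tick, before the consumers flip.

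- At a tick congruent to 1 modulo 4, $e_{\ell+1}$ is true by Lemma 3. The deeper levels are zero, either from the start or from the preceding reset. Reach $High_{\ell+1}$ by the induction hypothesis.
- At a tick congruent to 3 modulo 4, $e_{\ell+1}$ is false. Reset the deeper levels, which establishes $Low_{\ell+1}$.

All the added premises then hold when they are needed. The falls of gates remain possible, since their task rules have only been strengthened.

After the action we can thus reach $High_1$ and set *detect*. By Lemma 1 the run can be continued to a stable state, and *detect* stays true. So the domain is a detection scenario.

(iii) *Setting the detector takes many steps.* Refine any such run to a serial run, and prefix the change of *switch* to it. A *pass at level $\ell$* is a segment that starts in $Low_\ell$, ends in $High_\ell$, and contains exactly one change of $e_\ell$. Since *detect* is set, the run contains a pass at level 1.

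Consider a pass at level $\ell$. Until $e_\ell$ rises, no fluent of that level is excited, so the level stays in the state $S$. From then on $e_\ell$ is true, and the changes at level $\ell$ form a sequence from $S$ to $T$ with properties (A) and (B).

By the claim in part (iv) of the proof of Theorem 1, the pass visits every marked tick and uses every task rule of the level. The premises added to those rules hold when they are used.

Suppose $\ell<L$ and $1\le q\le K$. The ticks $4q-1$ and $4q+1$ are marked and differ from $\bot$ and $\top$, so both are keys. Hence the pass contains a state at tick $4q-1$ satisfying $Low_{\ell+1}$, and a later state at tick $4q+1$ satisfying $High_{\ell+1}$.

Between these two states, the clock moves forward within the ticks $4q-1,4q,4q+1$. At these ticks $e_{\ell+1}$ has the values $0,0,1$, so it changes exactly once. The segment is therefore a pass at level $\ell+1$. The $K$ segments obtained in this way are disjoint.

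The run thus contains $K^{L-1}$ disjoint passes at level $L$. By Lemma 3, each of them flips the last clock fluent of that level at least $2^{k-1}>K$ times. A fluent flips at most once per step of the original run, so the horizon is at least $K^L$.

(iv) *The parameters.* For Part 2, take $L=1$ and $n=m-2$. Then $K=\Omega(\beta^m)$.

For Part 3, choose a constant $C_0$ such that $K\ge\beta^{\,n-C_0}$ for all large $n$. Take $n=\lfloor\delta/2\rfloor$ and $L=\lfloor(m-2)/n\rfloor$, and add fluents without rules until there are $m$ in all. For large $\delta$ and $m\ge\delta^2$ we have $nL\ge m-2-n\ge(1-1/\delta)m$. Hence

$$\log_\beta K^L\ \ge\ (1-C_0/n)(1-1/\delta)\,m\ \ge\ (1-C/\delta)\,m$$

for a suitable constant $C$. □
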